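# Faith-Shap by Truncation: A Short Proof of the Faithful Shapley Interaction Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The Faithful Shapley Interaction index (Faith-Shap) extends the Shapley value from single features to groups of features. Tsai, Yeh and Ravikumar proved that it is the only weighted least squares interaction index satisfying linearity, symmetry, dummy and efficiency, and they gave its weights and its closed form. Their proof involves a rank computation by double induction, a generating function identity, several case analyses, and a formula imported from earlier work. In this work, we prove the whole theorem without any of these. We write down a basis of games in which Faith-Shap is a truncation: it keeps the basis elements indexed by small sets and sends the others to zero. This follows from one observation, that a divided difference of a polynomial is a polynomial of lower degree. Möbius inversion then gives the closed form, and the axioms can be read off from it. For uniqueness, a single family of games, supported on partitions of the features, determines all the weights at once.

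## 1 Introduction

A prediction of a black-box model is often explained by treating its features as players in a cooperative game and reporting their Shapley values (Shapley, 1953). When features act jointly, as the words of a phrase do, one wants scores for groups of features too. Shapley's four axioms extend to such *interaction indices*, but many indices satisfy the extended axioms.

Tsai et al. (2023) removed this ambiguity by asking that the scores be the coefficients of a best polynomial approximation of the game, for some weighting of the coalitions. Their main theorem says that the axioms then force the weighting to be the Shapley kernel, and that this weighting satisfies the axioms at every order. It also expresses the resulting index through the Möbius transform and, at the top order, through discrete derivatives. The statement is brief, but its proof fills a long appendix, largely because it solves the normal equations of the regression by elimination. We know of no other proof of the theorem in the literature.

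In this work, we ask instead which games have best approximation zero. One explicit family of such games gives the closed form, and a second gives uniqueness. The proof uses only orthogonal projection, Möbius inversion and the beta integral, and it assumes no result about Shapley values or interaction indices. Section 4 states three propositions and the theorem. The appendices prove them in full.

## 2 Preliminaries

### 2.1 Notations

The features are $[d]=\{1,\dots,d\}$, and a *game* is any function $v:2^{[d]}\to\mathbb R$. For a maximum interaction order $\ell\in[d]$, let $\mathcal S_\ell$ be the family of subsets of $[d]$ with at most $\ell$ elements. An *interaction index* assigns a number $\mathcal E_S(v,\ell)$ to every $v$, every $\ell$ and every $S\in\mathcal S_\ell$. We drop the braces around singletons.

The *unanimity game* $v_R$ has $v_R(T)=1$ if $R\subseteq T$ and $v_R(T)=0$ otherwise. In particular $v_\emptyset=1$. For $k\ge0$, let $V_k$ be the span of the $v_R$ with $|R|\le k$. Since $v_Rv_{R'}=v_{R\cup R'}$, a polynomial of total degree at most $k$ in games from $V_1$ belongs to $V_k$.

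### 2.2 Definitions

**Definition 1** (Discrete derivative). For disjoint $S,T\subseteq[d]$, put $\Delta_Sv(T)=\sum_{L\subseteq S}(-1)^{|S|-|L|}v(T\cup L)$.

**Definition 2** (Möbius transform). For $R\subseteq[d]$, put $a(v,R)=\sum_{T\subseteq R}(-1)^{|R|-|T|}v(T)$.

By Möbius inversion, the unanimity games form a basis, and the $a(v,R)$ are the coordinates of $v$:

$$v=\sum_{R\subseteq[d]}a(v,R)\,v_R. \tag{1}$$

Thus a game $f\in V_k$ has $a(f,U)=0$ when $|U|>k$. In other words,

$$\sum_{S\subseteq U}(-1)^{|S|}f(S)=0\qquad\text{if } f\in V_k\text{ and }|U|>k. \tag{2}$$

For positive integers $m,n$, the beta integral is

$$\beta(m,n)=\int_0^1x^{m-1}(1-x)^{n-1}\,dx=\frac{(m-1)!\,(n-1)!}{(m+n-1)!}.$$

For any finite set $U$, inserting $1=(x+(1-x))^{|U|}$ in the integrand and expanding gives

$$\sum_{W\subseteq U}\beta\bigl(m+|W|,\;n+|U|-|W|\bigr)=\beta(m,n). \tag{3}$$

## 3 Background: Axioms for Interaction Indices

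We use the four axioms of Tsai et al. (2023), which build on Grabisch and Roubens (1999) and Sundararajan et al. (2020). Each is required for every game $v$ and every $\ell\in[d]$.

**Axiom 3** (Linearity). The map $v\mapsto\mathcal E_S(v,\ell)$ is linear for each $S\in\mathcal S_\ell$.

**Axiom 4** (Symmetry). If $v(T\cup i)=v(T\cup j)$ for all $T\subseteq[d]\setminus\{i,j\}$, then $\mathcal E_{S\cup i}(v,\ell)=\mathcal E_{S\cup j}(v,\ell)$ for all $S\subseteq[d]\setminus\{i,j\}$ with $|S|<\ell$.

**Axiom 5** (Dummy). If $v(T\cup i)=v(T)$ for all $T\subseteq[d]\setminus i$, then $\mathcal E_S(v,\ell)=0$ for all $S\in\mathcal S_\ell$ containing $i$.

**Axiom 6** (Efficiency). $\mathcal E_\emptyset(v,\ell)=v(\emptyset)$ and $\sum_{S\in\mathcal S_\ell}\mathcal E_S(v,\ell)=v([d])$.

## 4 Faith-Interaction Indices

A weighting function $\mu:2^{[d]}\to(0,\infty]$ is *proper* if it is finite except possibly at $\emptyset$ and $[d]$. It need not be symmetric. Write

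$$\langle f,g\rangle_\mu=\sum_{T:\ \mu(T)<\infty}\mu(T)f(T)g(T).$$

**Definition 7** (Faith-Interaction index). Let $\mu$ be proper. Call $g\in V_\ell$ *feasible* for $v$ if $g(T)=v(T)$ wherever $\mu(T)=\infty$. Let $P^\mu_\ell v$ be the feasible $g$ that minimizes $\langle v-g,v-g\rangle_\mu$. The Faith-Interaction index $\mathcal E^\mu$ consists of its coefficients:

$$P^\mu_\ell v=\sum_{S\in\mathcal S_\ell}\mathcal E^\mu_S(v,\ell)\,v_S.$$

As in Tsai et al. (2023), one weighting function serves all games and all orders.

The minimizer exists and is unique. Indeed, the game $g_0(T)=v(\emptyset)+\frac{|T|}{d}\bigl(v([d])-v(\emptyset)\bigr)$ is feasible, and the feasible set is $g_0+H^\mu_\ell$, where

$$H^\mu_\ell=\{h\in V_\ell:\ h(T)=0\text{ wherever }\mu(T)=\infty\}.$$

The form $\langle\cdot,\cdot\rangle_\mu$ is an inner product on the games that vanish wherever $\mu=\infty$, and the problem is to project $v-g_0$ onto $H^\mu_\ell$ in that space. Hence $P^\mu_\ell v$ is the unique feasible $g$ with

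$$\langle v-g,h\rangle_\mu=0\qquad\text{for all }h\in H^\mu_\ell. \tag{4}$$

It follows that $P^\mu_\ell$ is linear, fixes every game in $V_\ell$, and is unchanged when $\mu$ is multiplied by a positive constant. Taking $g=0$ gives the criterion we use throughout. For a game $v$ with $v(\emptyset)=v([d])=0$,

$$P^\mu_\ell v=0\quad\Longleftrightarrow\quad\langle v,h\rangle_\mu=0\ \text{ for all }h\in H^\mu_\ell. \tag{5}$$

### 4.1 Faith-Shap as a Truncation

The *Shapley kernel* $\kappa$ has $\kappa(\emptyset)=\kappa([d])=\infty$ and

$$\kappa(T)=\beta(|T|,d-|T|)\ \propto\ \frac{d-1}{\binom d{|T|}\,|T|\,(d-|T|)}\qquad\text{for }0<|T|<d. \tag{6}$$

Fix $\ell\in[d]$. Define a polynomial $p$ and, for each $B\subseteq[d]$, a game $w_B$ by

$$p(x)=x(x+1)\cdots(x+\ell-1),\qquad w_B=\sum_{S\subseteq B}(-1)^{|S|}\,p(|S|)\,v_S. \tag{7}$$

If $|B|\le\ell$, then $w_B\in V_\ell$, so $P^\kappa_\ell$ fixes it. The central step is that all the other $w_B$ are sent to zero.

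**Proposition 8.** *If $|B|>\ell$, then $P^\kappa_\ell w_B=0$.*

The polynomial $p$ is chosen to cancel denominators. Pairing $v_S$ with a suitable test game produces $1/(|S|+j)$ for some $0\le j<\ell$, and each such $|S|+j$ is a factor of $p(|S|)$. What remains is a polynomial of low degree, to which Eqn. (2) applies.

To approximate a unanimity game, we now expand it in the $w_B$ and drop the terms with $|B|>\ell$.

**Proposition 9.** *If $|R|>\ell$, then*

$$P^\kappa_\ell v_R=\sum_{S\subseteq R,\ |S|\le\ell}(-1)^{\ell-|S|}\binom{|R|-|S|-1}{\ell-|S|}\frac{p(|S|)}{p(|R|)}\;v_S. \tag{8}$$

### 4.2 Axiomatic Characterization

For the converse, the axioms at order one suffice.

**Proposition 10.** *Let $d\ge2$ and let $\mu$ be proper. If $\mathcal E^\mu$ satisfies symmetry, dummy and efficiency for $\ell=1$, then $\mu=c\kappa$ for some $c>0$. In particular, $\mu(\emptyset)=\mu([d])=\infty$.*

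The three propositions yield the main theorem of Tsai et al. (2023).

**Theorem 11** (Faith-Shap). *Exactly one Faith-Interaction index satisfies linearity, symmetry, dummy and efficiency, namely $\mathcal E^{\text{F-Shap}}=\mathcal E^\kappa$. For $d\ge2$, its weighting function is unique up to a positive factor. For every game $v$, every $\ell\in[d]$ and every $S\in\mathcal S_\ell$,*

$$\mathcal E^{\text{F-Shap}}_S(v,\ell)=a(v,S)+(-1)^{\ell-|S|}\frac{|S|}{\ell+|S|}\binom{\ell}{|S|}\sum_{R\supset S,\ |R|>\ell}\frac{\binom{|R|-1}{\ell}}{\binom{|R|+\ell-1}{\ell+|S|}}\,a(v,R). \tag{9}$$

*If $|S|=\ell$, then also*

$$\mathcal E^{\text{F-Shap}}_S(v,\ell)=\frac{(2\ell-1)!}{((\ell-1)!)^2}\sum_{T\subseteq[d]\setminus S}\frac{(\ell+|T|-1)!\,(d-|T|-1)!}{(d+\ell-1)!}\,\Delta_Sv(T). \tag{10}$$

## 5 Contrasting with the Original Proof

**Comparison for the closed form:** Tsai et al. (2023) reduce the normal equations for a unanimity game to a system with $(\ell+1)(\ell+2)/2$ unknowns. They find the rank of an associated matrix through binomial identities, determinants and a double induction. They then check a proposed solution of the resulting triangular system with generating functions. Propositions 8 and 9 replace all of these steps. For Eqn. (10) we use the beta integral, as they do, but we need it only for a unanimity game.

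**Comparison for the dummy axiom:** The original paper proves this axiom twice, by the rank computation and by a shorter argument that deletes a dummy feature. Its derivation of the closed form draws on both. Our derivation does not use the axiom, so the axiom follows directly from Eqn. (9).

**Comparison for uniqueness:** The original argument works first at order $d-1$. It treats four cases to show that $\mu$ is symmetric, and three to show that $\mu$ is infinite at $\emptyset$ and $[d]$. It then applies an explicit order-one solution due to Ding et al. (2008) and solves for the weights. Proposition 10 draws all three conclusions from one identity, Eqn. (13) below.

### 5.1 Examples

**Example 1:** Let $\ell=1$, so that $p(x)=x$. Then $-w_B(T)$ equals $1$ if $|T\cap B|=1$ and $0$ otherwise. Eqn. (8) becomes $P^\kappa_1v_R=\frac1{|R|}\sum_{i\in R}v_i$, which is the Shapley allocation.

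**Example 2:** Let $\ell=2$ and $R=\{1,2,3\}$, with any $d\ge3$. Here $p(1),p(2),p(3)$ are $2,6,12$, and Eqn. (7) rearranges to

$$v_R=-\tfrac16\,(v_1+v_2+v_3)+\tfrac12\,\bigl(v_{\{1,2\}}+v_{\{1,3\}}+v_{\{2,3\}}\bigr)-\tfrac1{12}\,w_R.$$

Faith-Shap drops the last term. Each feature in $R$ receives $-\frac16$, each pair in $R$ receives $\frac12$, and every other set receives zero.

## 6 Related Work

**Related work in cooperative game theory:** Charnes et al. (1988) obtained the Shapley value by least squares, and Ruiz et al. (1998) studied the family of least squares values. Approximations of higher order were found by Hammer and Holzman (1992) and Grabisch et al. (2000) for uniform weights; see Marichal and Mathonet (2011) for product weights. The pattern of Proposition 9, which is to change basis, truncate and change back, comes from that line of work. There the product structure of the weights supplies an orthogonal basis. The Shapley kernel is not a product weight, and Proposition 8 supplies the substitute.

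The null space of the Shapley value was studied by Kleinberg and Weiss (1985). The games $-w_B$ in Example 1 are the *commander games* of Yokote et al. (2016), who showed that those with $|B|\ge2$ span this null space. Eqn. (7) extends their basis to every order $\ell$. The first step in the proof of Proposition 10 is the uniqueness argument of Shapley (1953), and the use of beta integrals for Shapley weights is familiar from Owen (1972). Eqn. (11) below also appears, in other notation, in Tsai et al. (2023).

**Orthogonal polynomials:** The cancellation in Proposition 8 has a classical counterpart in one variable. The shifted Legendre polynomial of degree $n$ is orthogonal to $x^j$ for $0\le j<n$ because

$$\sum_{s=0}^n(-1)^s\binom ns\frac{(s+1)\cdots(s+n)}{s+j+1}$$

is, up to sign, an $n$-th difference of a polynomial of degree $n-1$. In our setting the shift $j$ varies with the set being summed over, and a divided difference in two variables handles this.

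**Feature interactions in XAI:** Enouen and Liu (2025) rewrite the coefficients of Eqn. (9), and Thies et al. (2026) apply that formula to tree models. Both take it from Tsai et al. (2023). Fumagalli et al. (2026a) show that polynomial regression with the Shapley kernel preserves Shapley values, and Fumagalli et al. (2026b) split this regression into even and odd parts. Fumagalli et al. (2024) study least squares representations of a different index, the Shapley interaction index.

## 7 Conclusion

Faith-Shap is a truncation in a basis built from the rising factorial $p$. This description gives its closed form and its axiomatic properties together. Conversely, games supported on partitions show that the axioms at order one already leave only the Shapley kernel.

## Appendix A. Organization

Appendix B proves Propositions 8–10, and Appendix C deduces Theorem 11. They use only the material of Sections 2–4.

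## Appendix B. Proof of Propositions

### B.1 Proof of Proposition 8

We have $w_B(\emptyset)=p(0)=0$. Also $w_B([d])=0$ by Eqn. (2), since $S\mapsto p(|S|)$ lies in $V_\ell$ and $|B|>\ell$. By Eqn. (5), it remains to show that $w_B$ is orthogonal to $H^\kappa_\ell$.

For a nonempty set $C$ and a feature $i\notin C$, Eqn. (3) with $U=[d]\setminus(C\cup i)$ gives

$$\sum_{T:\ C\subseteq T\subseteq[d]\setminus i}\kappa(T)=\beta(|C|,1)=\frac1{|C|}. \tag{11}$$

Let $|A|<\ell$ and $i\notin A$. The product $v_S\,(v_A-v_{A\cup i})$ is the indicator of the sets $T$ with $S\cup A\subseteq T\subseteq[d]\setminus i$, and it is zero if $i\in S$. The term $S=\emptyset$ of $w_B$ is zero as well. So Eqn. (11) gives

$$\langle w_B,\,v_A-v_{A\cup i}\rangle_\kappa=\sum_{\emptyset\ne S\subseteq B\setminus i}(-1)^{|S|}\,\frac{p(|S|)}{|S\cup A|}. \tag{12}$$

The divided difference

$$q(x,y)=\frac{p(x)-p(-y)}{x+y}$$

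is a polynomial of total degree $\ell-1$. The games $S\mapsto|S|$ and $S\mapsto|A\setminus S|$ lie in $V_1$, so the game $f(S)=q(|S|,|A\setminus S|)$ lies in $V_{\ell-1}$. Since $0\le|A\setminus S|<\ell$, we have $p(-|A\setminus S|)=0$, and hence

$$f(S)=\frac{p(|S|)}{|S\cup A|}\qquad\text{whenever }S\cup A\ne\emptyset.$$

As $|B\setminus i|\ge\ell$, Eqn. (2) shows that the sum in Eqn. (12) equals $-f(\emptyset)$. This is $0$ if $A\ne\emptyset$, and it is $-q(0,0)$ if $A=\emptyset$.

Starting from the empty set and adding one feature at a time, we obtain

$$\langle w_B,v_A\rangle_\kappa=\langle w_B,v_\emptyset\rangle_\kappa+q(0,0)\qquad\text{for all }A\text{ with }1\le|A|\le\ell.$$

The right side does not depend on $A$. Every $h\in H^\kappa_\ell$ is a linear combination of these $v_A$, because $h(\emptyset)=0$, and its coefficients sum to $h([d])=0$. Therefore $\langle w_B,h\rangle_\kappa=0$. ∎

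### B.2 Proof of Proposition 9

Möbius inversion of Eqn. (7) gives $p(|R|)\,v_R=\sum_{B\subseteq R}(-1)^{|B|}w_B$. The map $P^\kappa_\ell$ fixes the terms with $|B|\le\ell$, and by Proposition 8 it sends the others to zero. Collecting the coefficient of each $v_S$, with $j=|B\setminus S|$, we get

$$p(|R|)\,P^\kappa_\ell v_R=\sum_{B\subseteq R,\ |B|\le\ell}(-1)^{|B|}w_B=\sum_{S\subseteq R,\ |S|\le\ell}p(|S|)\,v_S\sum_{j=0}^{\ell-|S|}(-1)^j\binom{|R|-|S|}{j}.$$

By Pascal's rule, the inner sum telescopes to $(-1)^{\ell-|S|}\binom{|R|-|S|-1}{\ell-|S|}$. ∎

### B.3 Proof of Proposition 10

Let $|R|\ge2$. In the game $v_R$, the features outside $R$ are dummies and the features inside $R$ are symmetric. With efficiency, this forces $P^\mu_1v_R=\frac1{|R|}\sum_{i\in R}v_i$, which equals $P^\kappa_1v_R$ by Eqn. (8). Both maps are linear and fix $V_1$, so $P^\mu_1=P^\kappa_1$.

Let $\pi$ be a partition of $[d]$ into at least two nonempty blocks. Define a game $e$ by $e(C)=1/\kappa(C)$ for $C\in\pi$ and $e=0$ elsewhere. In particular $e(\emptyset)=e([d])=0$. Every $h\in H^\kappa_1$ is additive over disjoint sets, so

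$$\langle e,h\rangle_\kappa=\sum_{C\in\pi}h(C)=h([d])=0.$$

By Eqn. (5), $P^\kappa_1e=0$, and hence $P^\mu_1e=0$. Put $\rho(C)=\mu(C)/\kappa(C)>0$ for $0<|C|<d$. Applying Eqn. (5) to $\mu$ now gives

$$\sum_{C\in\pi}\rho(C)\,h(C)=0\qquad\text{for all }h\in H^\mu_1. \tag{13}$$

Any two disjoint nonempty sets $C,C'$ are blocks of some such $\pi$. Choose $i\in C$ and $j\in C'$. The game $h=v_i-v_j$ vanishes at $\emptyset$ and $[d]$, so it lies in $H^\mu_1$, and Eqn. (13) gives $\rho(C)=\rho(C')$. Thus $\rho$ takes the same value on all singletons. Every nonempty proper subset of $[d]$ is disjoint from some singleton, so $\rho$ is constant.

Finally, the sum in Eqn. (13) is positive for $h=v_i$ and for $h=1-v_i$, so neither game lies in $H^\mu_1$. Since $v_i$ vanishes at $\emptyset$, this forces $\mu([d])=\infty$. Since $1-v_i$ vanishes at $[d]$, it forces $\mu(\emptyset)=\infty$. ∎

## Appendix C. Proof of Theorem 11

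**Closed form.** Apply $P^\kappa_\ell$ to Eqn. (1) and take the coefficient of $v_S$. The terms with $|R|\le\ell$ contribute $a(v,S)$, and Eqn. (8) gives the remaining terms. Write $s=|S|$ and $r=|R|>\ell$. Then

$$\binom{r-s-1}{\ell-s}\frac{p(s)}{p(r)}=\frac{s}{\ell+s}\binom{\ell}{s}\frac{\binom{r-1}{\ell}}{\binom{r+\ell-1}{\ell+s}},$$

because both sides vanish for $s=0$, and for $s\ge1$ both equal

$$\frac{(r-s-1)!}{(\ell-s)!\,(r-\ell-1)!}\cdot\frac{(\ell+s-1)!}{(s-1)!}\cdot\frac{(r-1)!}{(r+\ell-1)!}.$$

This proves Eqn. (9).

**Sufficient condition.** The index $\mathcal E^\kappa$ is linear because $P^\kappa_\ell$ is. It is efficient because $P^\kappa_\ell v$ agrees with $v$ at $\emptyset$ and $[d]$.

If exchanging $i$ and $j$ preserves $v$, then it preserves $a(v,\cdot)$. The coefficients in Eqn. (9) depend only on cardinalities, so symmetry holds.

If $i$ is a dummy, then $a(v,R)=0$ for every $R$ containing $i$, since the terms $T$ and $T\cup i$ cancel in Definition 2. Eqn. (9) involves $a(v,R)$ only for $R\supseteq S$, so the dummy axiom holds.

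**Necessary condition.** For $d\ge2$, this is Proposition 10. For $d=1$, every game lies in $V_1$, so all proper weighting functions give the same index.

**Highest order.** Let $|S|=\ell$. The right side of Eqn. (10) is

$$\frac1{\beta(\ell,\ell)}\sum_{T\subseteq[d]\setminus S}\beta(\ell+|T|,\,d-|T|)\,\Delta_Sv(T).$$

By linearity we may take $v=v_R$. By Definition 1, $\Delta_Sv_R(T)$ equals $1$ if $S\subseteq R$ and $R\setminus S\subseteq T$, and equals $0$ otherwise. If $S\not\subseteq R$, both sides of Eqn. (10) therefore vanish.

If $S\subseteq R$, the contributing sets are $T=(R\setminus S)\cup W$ with $W\subseteq[d]\setminus R$. Eqn. (3), with $U=[d]\setminus R$, $m=|R|$ and $n=\ell$, shows that the right side equals

$$\frac{\beta(|R|,\ell)}{\beta(\ell,\ell)}=\frac{p(\ell)}{p(|R|)}.$$

For $|R|>\ell$, this is $\mathcal E^\kappa_S(v_R,\ell)$ by Eqn. (8). For $R=S$, both are $1$. ∎
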